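\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Minimax Estimation for Phase Synchronization\\ under Anisotropic and Unknown Noise}
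\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider phase synchronization from measurements $Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk}$, $j<k$, each available with probability $p$. For standard complex Gaussian noise, Gao and Zhang showed that the minimax error is asymptotically $\frac{\sigma^2}{2p}$. We find the minimax error for every noise density on $\C$ with a finite Fisher information matrix $J$, without moment or symmetry conditions. It is $(1+o(1))\frac{\sigma^2}{\kappa p}$ with $\kappa=a-b\frac{\sin\alpha}{\alpha}$, where $a\pm b$ are the eigenvalues of $J$ and $\alpha/2$ is the angle of its leading eigenvector. A uniformly winding phase vector is least favorable. For centered noise, the bound is attained by an estimator that knows neither the density nor $\sigma$ nor $p$. When $\sigma$ is bounded below, the usual condition $np/\log n\to\infty$ is also weakened to $np\to\infty$.
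\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, a vector $z^*$ with $n$ entries in $\C_1=\{x\in\C:|x|=1\}$ is to be recovered from noisy relative phases
\begin{equation}\label{eq:model}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad 1\le j<k\le n.
\end{equation}
We see $Y_{jk}$ only if $A_{jk}=1$, where the $A_{jk}$ are i.i.d.\ Bernoulli$(p)$. The $W_{jk}$ are i.i.d.\ with a density $f$ on $\C\cong\R^2$ and are independent of $A$. Since the data do not change under a common rotation of all phases, the loss is
$$\ell(\wh z,z^*)=\min_{\beta\in\C_1}\sum_{j=1}^n|\beta\wh z_j-z_j^*|^2.$$

For $W_{jk}\sim\mathcal{CN}(0,1)$, Gao and Zhang \cite{gz} proved the minimax lower bound $(1-o(1))\frac{\sigma^2}{2p}$. Assuming $\sigma^2=o(np)$ and $np/\log n\to\infty$, they showed that the maximum likelihood estimator and the generalized power method match it with high probability. The same constant was later obtained for semidefinite programming \cite{gzsdp} and the spectral method \cite{zhang}, and the theory was extended to orthogonal groups \cite{gzorth}. Bayes risks at $\sigma^2\asymp n$ are computed in \cite{lm,ywf}. These optimality results all concern isotropic Gaussian noise.

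Less is known for other noise laws. Boumal et al.\ \cite{bsab} derived Cram\'er--Rao bounds for unbiased estimators under isotropic noise on the rotation group. Wang and Singer \cite{ws} proved exact and stable recovery in the presence of outliers. In spiked matrix models whose signal entries are much smaller than the noise, it is known that Fisher information takes the place of the inverse variance \cite{lkz,pwbm}. In that setting, Montanari, Ruan and Yan \cite{mry} attained the minimax operator norm risk adaptively over smooth real densities with finite variance.

The model (\ref{eq:model}) has a feature that these problems lack. Its noise is two-dimensional, and $Y_{jk}$ probes it along the tangent to the circle at $z_j^*\bar z_k^*$. Unless the noise is isotropic, the amount of information therefore depends on $z^*$, and one has to find the hardest configuration of $n$ phases. We solve this problem in closed form, and we construct an estimator that attains the resulting risk without knowing $f$.

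Throughout, $f$ is fixed, while $p$ and $\sigma>0$ may depend on $n$. We assume that $f$ has \emph{finite Fisher information}, meaning that $\sqrt f$ lies in the Sobolev space $H^1(\R^2)$. Let $\psi_0=-\nabla f/f$ and $J=\E\psi_0(W)\psi_0(W)^{\top}$, where $W\sim f$. The $2\times2$ matrix $J$ is positive definite, since a density cannot be constant along a direction. Define $a>b\ge0$, $\alpha\in[-\pi,\pi]$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
a=\frac{J_{11}+J_{22}}2,\qquad be^{i\alpha}=\frac{J_{11}-J_{22}}2+iJ_{12},\qquad \kappa=a-b\,\frac{\sin\alpha}{\alpha},
\end{equation}
with $\frac{\sin0}{0}=1$. We call $f$ \emph{centered} if its spatial median is zero, that is, $\E(W/|W|)=0$. Every density has a centered translate, obtained by minimizing $u\mapsto\E(|W-u|-|W|)$.

\begin{thm}\label{thm:main}
Let $f$ have finite Fisher information, and suppose that
\begin{equation}\label{eq:cond}
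\sigma^2=o(np)\qquad\text{and}\qquad \frac{np}{\log(2+(n\wedge\sigma^{-1}))}\to\infty.
\end{equation}
There are $\delta=o(1)$ and $c>0$ for which the following hold. First,
\begin{equation}\label{eq:main-low}
\inf_{\wh z\in\C_1^n}\sup_{z\in\C_1^n}\E_z\ell(\wh z,z)\ge(1-\delta)\frac{\sigma^2}{\kappa p}.
\end{equation}
Second, if $f$ is centered, then for every $z^*$ the output of Algorithm \ref{alg}, whose only input is the data, satisfies
\begin{equation}\label{eq:main-up}
\ell(\wh z,z^*)\le(1+\delta)\frac{\sigma^2}{\kappa p}
\end{equation}
with probability at least $1-\exp(-c(np\wedge n^{1/3}))$. Third, if $\log(2+\sigma^{-1})=o(np\wedge n^{1/3})$, then the minimax risk in (\ref{eq:main-low}) equals $(1+o(1))\frac{\sigma^2}{\kappa p}$, whether or not $f$ is centered.
\end{thm}

Standard complex Gaussian noise has $J=2I_2$ and $\kappa=2$, which is the constant of \cite{gz}. The formula gives something new already for other Gaussian laws. If $\re W$ and $\im W$ are jointly Gaussian with variances $1/2$ and correlation $\varrho$, the minimax error is
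$$\frac{1-\varrho^2}{1-2|\varrho|/\pi}\cdot\frac{\sigma^2}{2p}.$$
A correlation with $0<|\varrho|<2/\pi$ thus makes the problem harder, and a stronger one makes it easier. For Laplace noise $f(x)\propto e^{-\sqrt6|x|}$, which has the same covariance as $\mathcal{CN}(0,1)$, the error is $\frac{\sigma^2}{3p}$. For Cauchy noise $f(x)\propto(1+|x|^2)^{-3/2}$, which has no mean, it is $\frac{5\sigma^2}{3p}$.

Condition (\ref{eq:cond}) contains the whole range treated in \cite{gz}. In that range our failure probability is smaller than every power of $1/n$, compared with $n^{-1}+\exp(-(np/\sigma^2)^{1/4})$ there. The third assertion likewise covers the subrange $p=o(\sigma^2)$ in which \cite{gz} identifies the expected risk. For $\sigma$ bounded below, the second part of (\ref{eq:cond}) is just $np\to\infty$, so the graph may be disconnected. Some relation between $p$ and small $\sigma$ is needed, because isolated vertices contribute an error that does not shrink with $\sigma$. Unlike in the Gaussian theory, our $\delta$ in the upper bound has no explicit rate, as it depends on how well $\psi_0$ can be approximated.

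The proof shows that the optimal error near a given $z$ is $V(z)\sigma^2/p$, where $V(z)$ is the sum of the reciprocal degrees in a graph weighted by information. To maximize this nonlinear functional, we bound it through a quadratic form on the simplex. A change of variables then turns all the resulting forms into a single integral operator, which can be diagonalized. For the upper bound we follow the classical plan of adaptive estimation \cite{stone,bickel}: start from a rate-optimal estimator, estimate the score, and take one Newton step. Here the plan has to work with $n$ parameters, an arbitrarily slowly growing number of observations per parameter, and no moments.

\paragraph{Paper Organization.} Section \ref{sec:key} finds the least favorable phase vector. Section \ref{sec:upper} constructs the estimator and gives (\ref{eq:main-up}). Section \ref{sec:lower} gives (\ref{eq:main-low}) and completes Theorem \ref{thm:main}. The lemmas are proved in Section \ref{sec:proofs}.

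\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. On $\C\cong\R^2$ we use the inner product $\ip xy=\re(\bar xy)$, summed over entries for vectors and arrays, and real $2\times2$ matrices act on $\C$ accordingly. Let $\sgn x=x/|x|$, with $\sgn0=1$. For $j<k$ we set $A_{kj}=A_{jk}$, $Y_{kj}=\bar Y_{jk}$ and $W_{kj}=\bar W_{jk}$, and $A_{jj}=0$. The conjugate transpose is $X^\HH$, the entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm. The matrix $X_S$ is $X$ with the entries outside $S\times S$ set to zero. Constants $c,C>0$ may depend on $f$ and change between lines. All $o(1)$ terms have deterministic bounds, uniform in $z^*$, and $n$ is assumed large. Estimators may be randomized.

\section{A Key Lemma}\label{sec:key}

For $z\in\C_1^n$ and $j<k$, the derivative of $z_j\bar z_k$ in the phase of $z_j$ is $\tau_{jk}=iz_j\bar z_k$. The information that $Y_{jk}$ carries about this phase is $w_{jk}/\sigma^2$, where
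$$w_{jk}=w_{kj}=\ip{\tau_{jk}}{J\tau_{jk}}=a-b\re(e^{-i\alpha}z_j^2\bar z_k^2).$$
We use the same formula on the diagonal, so that $w_{jj}=a-b\cos\alpha=J_{22}$. Define
$$D_j=D_j(z)=\sum_{k=1}^nw_{jk},\qquad V(z)=\sum_{j=1}^n\frac1{D_j(z)}.$$
Since $a-b\le w_{jk}\le a+b$, we have $D_j\asymp n$ and $V(z)\asymp1$.

\begin{lemma}\label{lem:key}
For every $n$ and every $z\in\C_1^n$, $V(z)\le1/\kappa$. The vector with entries $z_j=e^{-i\alpha j/n}$ satisfies $V(z)\ge1/\kappa-C/n$.
\end{lemma}

Two more obvious candidates are the constant vector, for which $V=1/J_{22}$, and a vector of independent uniform phases, for which $V\to1/a$. When $J_{12}=0$ we have $\kappa=J_{22}\wedge a$, so one of them is least favorable. When $J_{12}\ne0$, both are strictly easier than the winding vector. The order of the indices matters in this case because $W_{jk}$ and $W_{kj}$ have different information matrices.

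\section{Optimality of an Adaptive Estimator}\label{sec:upper}

We take measurable choices of all minimizers below. If some step is undefined, the output is arbitrary.

\subsection{Initialization}

Let
$$B_0=\{(j,k):j<k,\ k-j\equiv0,\pm1\ (\mathrm{mod}\ 5)\},\qquad B_j=\{k\in[n]:k-j\equiv2\ (\mathrm{mod}\ 5)\}.$$
On $B_0$ we solve the least unsquared deviation program of Wang and Singer \cite{ws},
\begin{equation}\label{eq:lud}
\wh Z\in\argmin_{Z\in\mathcal E}\sum_{(j,k)\in B_0}A_{jk}|Y_{jk}-Z_{jk}|,\qquad \mathcal E=\{Z\in\C^{n\times n}:Z\succeq0,\ Z_{jj}=1\ \forall j\}.
\end{equation}
Choose $l$ to minimize $\sum_{j,k}|\wh Z_{jk}-\wh Z_{jl}\wh Z_{lk}|$ and put $z_j^{(0)}=\sgn\wh Z_{jl}$. Then update each coordinate by a spatial median:
\begin{equation}\label{eq:med}
\check z_j\in\argmin_{x\in\C}\sum_{k\in B_j}A_{jk}|Y_{jk}z_k^{(0)}-x|,\qquad \wt z_j=\sgn\check z_j.
\end{equation}

\begin{lemma}\label{lem:ini}
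Assume (\ref{eq:cond}) and let $f$ be centered. With probability at least $1-e^{-c(np\wedge n^{1/3})}$, there are $\beta\in\C_1$, $\epsilon\in[-\pi,\pi]^n$ and $G\subset[n]$ such that $\wt z_j=\beta z_j^*e^{i\epsilon_j}$ for all $j$, and
\begin{equation}\label{eq:pilot}
|G^c|\le ne^{-c(np\wedge n^{1/3})},\qquad \max_{j\in G}|\epsilon_j|\le\pi\sigma,\qquad \sum_{j\in G}\epsilon_j^4\le Cn\Big(\frac{\sigma^2}{np}\Big)^2.
\end{equation}
\end{lemma}

\subsection{One-Step Correction}

The correction uses all $N=\sum_{j<k}A_{jk}$ observations. Let $\wh p=N/\binom n2$ and $R_{jk}=Y_{jk}-\wt z_j\bar{\wt z}_k$, and write $\PP_Ng=N^{-1}\sum_{j<k}A_{jk}g(R_{jk})$. Round the median of the observed $|R_{jk}|$ up to a number $\wh\sigma\in\{2^m:m\in\mathbb Z\}$, and set
$$M=\Big\lceil\log\Big(2+\frac{n\wh p}{1+\wh\sigma^2}\Big)\Big\rceil.$$
With $e_\omega(x)=e^{i\ip\omega x}$ and $\Omega_M=M^{-1}\mathbb Z^2\cap[-M,M]^2$, define
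$$\Psi(M,t)=\Big\{t^{-1}\sum_{\omega\in\Omega_M}c_\omega e_{\omega/t}:\ c_\omega\in\C,\ \sum_\omega|c_\omega|\le M\Big\}.$$
We regard these functions as vector fields on $\R^2$, and estimate the score by score matching \cite{cox,hyv}:
\begin{equation}\label{eq:score}
\wh\psi\in\argmin_{\psi\in\Psi(M,\wh\sigma)}\PP_N\big(|\psi|^2-2\dv\psi\big),\qquad \wh J=\PP_N\wh\psi\wh\psi^\top.
\end{equation}
Let $\wt\tau_{jk}=i\wt z_j\bar{\wt z}_k$ and $\X(h,\mu)_{jk}=\wt\tau_{jk}(h_j-h_k)+\mu$. Let $(\wh h,\wh\mu)$ minimize
\begin{equation}\label{eq:newton}
\sum_{j<k}\Big(\frac{\wh p}2\ip{\X(h,\mu)_{jk}}{\wh J\X(h,\mu)_{jk}}-A_{jk}\ip{\wh\psi(R_{jk})}{\X(h,\mu)_{jk}}\Big)
\end{equation}
over $\mu\in\C$ and $h\in\R^n$ with $\sum_jh_j=0$. The intercept $\mu$ absorbs the mean of the estimated score, which is why $f$ need not be symmetric.

\begin{algorithm}[H]
\KwIn{$A$ and $A\circ Y$.}
\KwOut{$\wh z\in\C_1^n$.}
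\nl Compute $\wt z$ from (\ref{eq:lud}) and (\ref{eq:med})\;
\nl Compute $\wh\psi$ and $\wh J$ from (\ref{eq:score})\;
\nl Minimize (\ref{eq:newton}) and return $\wh z_j=\wt z_je^{i\wh h_j}$, $j\in[n]$.
\caption{Adaptive Phase Synchronization\label{alg}}
\end{algorithm}

Apart from the choice of one column of $\wh Z$, every optimization problem in the algorithm is convex. Like the contraction lemma of \cite{gz}, the next result is uniform in the starting point, so the data can be reused.

\begin{lemma}\label{lem:step}
Assume (\ref{eq:cond}) and fix the constants in (\ref{eq:pilot}). With probability at least $1-e^{-c(np\wedge n^{1/3})}$, simultaneously for all $\wt z$ of the form described in Lemma \ref{lem:ini}, lines 2 and 3 of Algorithm \ref{alg} give $\ell(\wh z,z^*)\le(1+o(1))V(z^*)\sigma^2/p$.
\end{lemma}

Lemmas \ref{lem:key}, \ref{lem:ini} and \ref{lem:step} combine to a pointwise version of (\ref{eq:main-up}).

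\begin{thm}\label{thm:upper}
Assume (\ref{eq:cond}) and let $f$ be centered. For some $\delta=o(1)$, Algorithm \ref{alg} satisfies
$$\ell(\wh z,z^*)\le(1+\delta)V(z^*)\frac{\sigma^2}p\le(1+\delta)\frac{\sigma^2}{\kappa p}$$
with probability at least $1-e^{-c(np\wedge n^{1/3})}$.
\end{thm}

\section{Minimax Lower Bound}\label{sec:lower}

We show that $V$ cannot be improved near any point. Fix $z^\circ\in\C_1^n$, let $r=(\sigma^2/(np))^{1/3}$, and let $\mathcal N(z^\circ)$ consist of the vectors $z_j=z_j^\circ e^{i\theta_j}$ with $\theta\in[-r,r]^n$. Give the $\theta_j$ independent priors with density $\lambda(x)=r^{-1}\cos^2(\pi x/(2r))$.

We reduce to pairs as in \cite{gz}. Since $\ell(\wh z,z)=2(n-|\wh z^\HH z|)$ and $\fn{\wh z\wh z^\HH-zz^\HH}^2=2(n^2-|\wh z^\HH z|^2)$,
\begin{equation}\label{eq:pairs}
\ell(\wh z,z)\ge\frac1{2n}\sum_{j\ne k}|\wh z_j\bar{\wh z}_k-z_j\bar z_k|^2\ge\frac1{2n}\sum_{j\ne k}\big(\wh S_{jk}-\sin(\theta_j-\theta_k)\big)^2,
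\end{equation}
where $\wh S_{jk}=\im(\wh z_j\bar{\wh z}_k\bar z_j^\circ z_k^\circ)$. Each term is bounded by a van Trees inequality \cite{gl}.

\begin{lemma}\label{lem:vt}
Assume $\sigma^2=o(np)$. For $j\ne k$ and any bounded statistic $\wh S$, the Bayes risk satisfies
$$\E\big(\wh S-\sin(\theta_j-\theta_k)\big)^2\ge\Big(1-Cr-\frac Cn\Big)\frac{\sigma^2}p\Big(\frac1{D_j(z^\circ)}+\frac1{D_k(z^\circ)}\Big).$$
\end{lemma}

Summing over the pairs in (\ref{eq:pairs}) gives the local bound.

\begin{thm}\label{thm:lower}
Assume $\sigma^2=o(np)$. For every $z^\circ\in\C_1^n$,
$$\inf_{\wh z\in\C_1^n}\sup_{z\in\mathcal N(z^\circ)}\E_z\ell(\wh z,z)\ge\Big(1-C\Big(\frac{\sigma^2}{np}\Big)^{1/3}-\frac Cn\Big)V(z^\circ)\frac{\sigma^2}p.$$
\end{thm}

Taking $z^\circ$ to be the winding vector of Lemma \ref{lem:key} proves (\ref{eq:main-low}). In the third assertion of Theorem \ref{thm:main} the estimator may depend on $f$ and $\sigma$. We can therefore center the noise by subtracting a constant from the data, which leaves $J$ unchanged. As $\ell\le2n$, the failure event in Theorem \ref{thm:upper} adds at most $2ne^{-c(np\wedge n^{1/3})}$ to the risk. This is $o(\sigma^2/p)$ under the stated condition, and Theorem \ref{thm:main} follows.

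For rotation-invariant noise, the regularity assumption can be removed.

\begin{corollary}
Assume $\sigma^2=o(np)$ and $\log(2+\sigma^{-1})=o(np\wedge n^{1/3})$. Let $W$ have any rotation-invariant law. Put $I=\Tr(J)/2$ if it has a density with finite Fisher information, and $I=\infty$ otherwise. Then
$$\frac p{\sigma^2}\inf_{\wh z}\sup_z\E_z\ell(\wh z,z)\to\frac1I.$$
\end{corollary}
\begin{proof}
Only $I=\infty$ remains. By adding noise to the data we can replace $W$ with $W+\mathcal{CN}(0,\eta)$, whose density $f_\eta$ has information $I_\eta<\infty$. The upper limit is thus at most $1/I_\eta$. Suppose $I_\eta$ stayed bounded along a sequence $\eta\to0$. By tightness and Rellich's theorem, a subsequence of $\sqrt{f_\eta}$ would converge in $L^2$ to an element of $H^1$. Its square would be a density of $W$, contradicting $I=\infty$.
\end{proof}

\section{Proofs}\label{sec:proofs}

After some preliminaries, we prove Lemmas \ref{lem:key}, \ref{lem:step}, \ref{lem:vt} and \ref{lem:ini}, in this order. We write $z$ for $z^*$, and
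$$d=np,\quad s=\frac\sigma{\sqrt d},\quad L=d\wedge n^{1/3},\quad d_j=\sum_kA_{jk},\quad T=\{j:d_j\le2d\}.$$
An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-e^{-cL}$. A nonnegative integer $N'$ is \emph{negligible} if $N'\le ne^{-cL}$. Since $d\le L^3$, we may intersect $d^{O(1)}$ such events and add $d^{O(1)}$ such integers. By Markov's inequality, a count with mean at most $Cne^{-cL}$ is negligible w.h.p. Under (\ref{eq:cond}), a negligible integer satisfies
\begin{equation}\label{eq:negl}
N'\le n\Big(\frac{\sigma\wedge1}d\Big)^{k}\qquad\text{for every fixed }k\text{ and all large }n.
\end{equation}
Indeed, (\ref{eq:cond}) gives $L/\log(2+(n\wedge\sigma^{-1}))\to\infty$. If $\sigma^{-1}\ge n$, then $N'<1$ and so $N'=0$. Otherwise $e^{-cL/2}$ is smaller than both $(\sigma\wedge1)^k$ and $d^{-k}$.

\subsection{Some Auxiliary Lemmas}

Besides the Bernstein and Chernoff bounds, we use two published concentration results.

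\begin{lemma}[Talagrand's inequality; Theorem 2.1.13 of \cite{tao}]\label{lem:tal}
Let $x$ have independent complex entries of modulus at most $R$, and let $F$ be convex and $1$-Lipschitz. Then $\PP(|F(x)-\E F(x)|\ge tR)\le Ce^{-ct^2}$ with absolute constants. The same holds with a median in place of the mean.
\end{lemma}

\begin{lemma}[Theorem 2.1 of \cite{llv}]\label{lem:llv}
Let $B$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{jk}$, and let $\bar d=m\max p_{jk}$. The following holds with probability at least $1-1/m$. For any set of at most $10m/\bar d$ vertices, delete the edges meeting it, and let $B'$ and $d'$ be the resulting adjacency matrix and maximal degree. Then $\op{B'-\E B}\le C(\sqrt{\bar d}+\sqrt{d'})$.
\end{lemma}

\begin{lemma}\label{lem:op}
Assume $d\to\infty$. W.h.p., $\sum_{j\notin T}d_j^2$ is negligible. Let $X$ be a strictly upper triangular complex matrix such that the pairs $(A_{jk},X_{jk})$, $j<k$, are independent and $|X_{jk}|\le A_{jk}$. Then $\op{(X-\E X)_T}\le C\sqrt d$ w.h.p.
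\end{lemma}
\begin{proof}
The first claim follows from $\PP(d_j\ge t)\le e^{-ct}$ for $t\ge2d$. For the second, $X_{jk}$ is a fixed linear combination of $A_{jk}$, $(2A_{jk}+\re X_{jk})/3$ and $(2A_{jk}+\im X_{jk})/3$. We may thus assume $A_{jk}/3\le X_{jk}\le A_{jk}$ for $j<k$. Given $(A,X)$, draw independent $X'_{jk}\sim\text{Bernoulli}(X_{jk})$. Then $X'$ defines a bipartite graph on $2n$ vertices with independent edges and $\bar d\in[2d/3,2d]$.

We claim that $\op{(X'-\E X)_T}\le C\sqrt d$ w.h.p. If $d\le10\log n$, apply Lemma \ref{lem:llv} to the two copies of $T^c$, noting that $1/n\le e^{-d/10}$. If $d>10\log n$, then $T=[n]$ with probability tending to one. Lemma \ref{lem:llv} then bounds the median of $\op{X'-\E X}$ by $C\sqrt d$, and Lemma \ref{lem:tal} gives the claim.

The norm in the claim never exceeds $3d$. By Jensen's inequality,
$$\op{(X-\E X)_T}\le C\sqrt d+3d\,\PP\big(\op{(X'-\E X)_T}>C\sqrt d\mid A,X\big).$$
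The last term is at most $1$ w.h.p.\ by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:four}
Assume $d\to\infty$. Let $x_1,\dots,x_n$ be independent, with $\PP(|x_j|>t)\le Ce^{-ct^2}$ for $0<t\le\sqrt d$. W.h.p., the set $S=\{j:|x_j|>\sqrt L\}$ has negligible size and $\sum_{j\notin S}|x_j|^4\le Cn$.
\end{lemma}
\begin{proof}
We have $\E|S|\le Cne^{-cL}$. The variables $|x_j|^4\mathbb I\{j\notin S\}$ lie in $[0,L^2]$ and have bounded means. By Chernoff's bound, their sum exceeds $Cn$ with probability at most $e^{-cn/L^2}\le e^{-cL}$.
\end{proof}

\begin{lemma}\label{lem:geo}
Let $\gamma_x(u)=\ip{i\sgn x}u^2/(2+2|x|)$. For $x\ne0$ and $u\in\C$,
\begin{equation}\label{eq:geo}
|x-u|-|x|\ge-\ip{\sgn x}u+\frac{\gamma_x(u)}{1+|u|}.
\end{equation}
There is $c_0>0$ such that $\E\gamma_W(u)\ge c_0|u|^2$. For bounded measurable $g$, $|\E g(W+u)-\E g(W)|\le C|u|\sup|g|$.
\end{lemma}
\begin{proof}
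Let $t=\ip{\sgn x}{x-u}=|x|-\ip{\sgn x}u$. Then
$$\ip{i\sgn x}u^2=|x-u|^2-t^2\le2|x-u|(|x-u|-t),$$
and $|x-u|\le(1+|x|)(1+|u|)$ gives (\ref{eq:geo}). The quadratic form $\E\gamma_W$ is positive definite because $W$ is not supported on a line. The last claim follows from $\int|\nabla f|\le\sqrt{\Tr J}$.
\end{proof}

\begin{lemma}\label{lem:coer}
For any $\wt z\in\C_1^n$, $\nu\in\C$ and $g\in\R^n$ with $\sum_jg_j=0$,
$$\sum_{j<k}|\X(g,\nu)_{jk}|^2\ge cn(\|g\|^2+n|\nu|^2).$$
\end{lemma}
\begin{proof}
Let $x=\X(g,\nu)$. For $j<k<l$,
$$x_{jk}/\wt\tau_{jk}+x_{kl}/\wt\tau_{kl}-x_{jl}/\wt\tau_{jl}=\nu\,(1/\wt\tau_{jk}+1/\wt\tau_{kl}-1/\wt\tau_{jl}).$$
Some arc of length $1/6$ contains at least $n/40$ of the $\wt z_j$. For triples in this arc, each $\wt\tau$ is within $1/6$ of $i$, so the right side has modulus at least $|\nu|/2$. There are at least $cn^3$ such triples, and each pair lies in at most $n$ of them. Hence $n^2|\nu|^2\le C\sum|x_{jk}|^2$. Finally, $n\|g\|^2=\sum_{j<k}(g_j-g_k)^2\le2\sum|x_{jk}|^2+n^2|\nu|^2$.
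\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Put $t_j=1/(V(z)D_j)$, so that $\sum_jt_j=1$. The weights are symmetric and nonnegative, and so
\begin{equation}\label{eq:cw}
\sum_{j,k}t_jt_kw_{jk}\le\sum_{j,k}\frac{t_j^2+t_k^2}2w_{jk}=\sum_jt_j^2D_j=\frac1{V(z)}.
\end{equation}
This is the device by which the Caro--Wei bound in graph theory follows from the Motzkin--Straus theorem \cite{ms}.

Divide $[0,1]$ into consecutive intervals of lengths $t_1,\dots,t_n$, and let $v$ equal $z_j^2$ on the $j$th interval. The left side of (\ref{eq:cw}) is exactly
$$a-2b\re\Big(e^{-i\alpha}\iint_{x<y}v(x)\overline{v(y)}\,dx\,dy\Big)=a-b\int_0^1\bar v\,\mathcal Kv,$$
where
$$(\mathcal Kv)(y)=e^{-i\alpha}\int_0^yv+e^{i\alpha}\int_y^1v.$$
Suppose $0<|\alpha|<\pi$. The functions $v_m(x)=e^{-2i(\alpha+\pi m)x}$, $m\in\mathbb Z$, form an orthonormal basis of $L^2[0,1]$, and direct integration gives
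$$\mathcal Kv_m=\frac{\sin\alpha}{\alpha+\pi m}\,v_m.$$
The largest eigenvalue occurs at $m=0$. As $|v|=1$, we get $\int\bar v\,\mathcal Kv\le\frac{\sin\alpha}\alpha$. For fixed $v$, this inequality extends to $\alpha\in\{0,\pm\pi\}$ by continuity. Therefore $\kappa\le1/V(z)$.

For $z_j=e^{-i\alpha j/n}$ we have $w_{jk}=a-b\cos(2\alpha|k-j|/n-\alpha)$, which is unchanged when $|k-j|$ is replaced by $n-|k-j|$. Thus, for every $j$,
$$D_j=\sum_{m=0}^{n-1}\big(a-b\cos(2\alpha m/n-\alpha)\big)=n\kappa+O(1).$$
This proves the second claim.\qed

\subsection{Proof of Lemma \ref{lem:step}}

There are five steps. Step 1 lists events that do not depend on $\wt z$, and the remaining steps are deterministic. Step 2 shows that the score estimate is consistent. Steps 3 and 4 expand the normal equations of (\ref{eq:newton}), and Step 5 solves them. The increment $\wh h$ depends on $\wt z$ only through $\wt z\wt z^\HH$, so we may take $\beta=1$. Arrays indexed by $j<k$ are viewed as strictly upper triangular matrices.

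\paragraph{Step 1: High-probability events.}
Choose $0<r_1<r_2$ with $\PP(2r_1\le|W|\le r_2)\ge0.9$. By Bernstein's inequality, w.h.p.\ we have $\wh p=(1+o(1))p$, at least $0.8N$ of the observed $|W_{jk}|$ lie in $[2r_1,r_2]$, and
\begin{equation}\label{eq:deg}
\sum_{j<k}A_{jk}w_{jk}(D_j^{-2}+D_k^{-2})\le(1+n^{-1/4})pV(z).
\end{equation}

Let $M_0=\log(2+d/(1+\sigma^2))$. Then $M_0\to\infty$, $M_0\le C\log d$, and
\begin{equation}\label{eq:M}
M_0^k(s+d^{-1/4})\to0\qquad\text{for every fixed }k.
\end{equation}
Call $(M,t)$ admissible if $t\in[r_1,2r_1+2r_2]$, $\sigma t$ is a power of two, and $M$ is an integer with $|M-M_0|\le C$ for a large constant $C$. There are $O(1)$ admissible pairs. Let $\Psi^*$ be the union of their classes $\Psi(M,t)$, and let $\Omega^*$ be the union of the sets $(\Omega_M+\Omega_M)/t$. Then $|\Omega^*|\le CM_0^4$. For $\omega\in\Omega^*$ define the arrays
$$E^\omega_{jk}=A_{jk}e_\omega(W_{jk})-p\,\E e_\omega(W),\qquad F^\omega_{jk}=A_{jk}\big(e_\omega(W_{jk})-\E e_\omega(W)\big).$$
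By Lemma \ref{lem:op}, w.h.p.\ $\sum_{j\notin T}d_j^2$ is negligible and
\begin{equation}\label{eq:ops}
\op{E_T^\omega}+\op{F_T^\omega}\le C\sqrt d\qquad\text{for all }\omega\in\Omega^*.
\end{equation}
Each of the vectors $F^\omega z/\sqrt d$ and $(F^\omega)^\HH z/\sqrt d$ has independent entries, which satisfy the hypothesis of Lemma \ref{lem:four} by Bernstein's inequality. Remove from $G$ the resulting sets $S$, as well as $T^c$. Then $|G^c|$ is still negligible, $G\subset T$, and
\begin{equation}\label{eq:l4}
\sum_{j\in G}\Big(|(F^\omega z)_j|^4+|((F^\omega)^\HH z)_j|^4\Big)\le Cnd^2\qquad\text{for all }\omega\in\Omega^*.
\end{equation}

For $\varphi\in\Psi^*$, let $m_\varphi$ and $\Sigma_\varphi$ be the mean and covariance matrix of $\varphi(W)$. Define
$$y_{jk}=A_{jk}(\varphi(W_{jk})-m_\varphi)\mathbb I\{j,k\in T\},\qquad \Xi=(y+y^\HH)z,\qquad \xi=\im(\bar z\circ\Xi).$$
In terms of the standard basis, $\xi=\sum_{j<k}\ip{y_{jk}}{\tau_{jk}}(\mathbf e_j-\mathbf e_k)$. Let $P_0=\diag(n/D_j)$ and $P_1=wP_0/n$, where $w=(w_{jk})$. Let $P_2:\R^n\to\C$ be the map $P_2x=n^{-1/2}\sum_{j<k}\tau_{jk}(x_j/D_j-x_k/D_k)$. Then $\op{P_0}+\fn{P_1}+\fn{P_2}\le C$.

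Condition on $A$. The entries of $y$ on the observed edges inside $T$ are independent, centered and bounded by $CM_0$. Since degrees in $T$ are at most $2d$, the four quantities
$$\|P_0\xi\|,\qquad\|P_1\xi\|,\qquad|P_2\xi|,\qquad n^{-1/2}\Big|\sum_{j<k}y_{jk}\Big|$$
are convex $C\sqrt d$-Lipschitz functions of these entries. By Lemma \ref{lem:tal}, each exceeds its conditional mean by more than $\sqrt{nd}/M_0$ with probability at most $Ce^{-cn/M_0^4}$. The class $\Psi^*$ has an $n^{-3}$-net in the supremum norm of size $\exp(CM_0^4\log n)$. Hence w.h.p., for all $\varphi\in\Psi^*$, each quantity is at most its conditional mean plus $2\sqrt{nd}/M_0$. We bound the means using
$$\E(\|P\xi\|^2\mid A)\le\sum_{j<k:\,j,k\in T}A_{jk}\ip{\tau_{jk}}{\Sigma_\varphi\tau_{jk}}\|P(\mathbf e_j-\mathbf e_k)\|^2\le Cd\op{\Sigma_\varphi}\fn P^2$$
and $\E(|\sum y_{jk}|^2\mid A)\le nd\Tr\Sigma_\varphi$. For $P_0$ we use the middle expression and (\ref{eq:deg}). Put $g^0_j=\xi_j/(pD_j)$. Whenever $\Sigma_\varphi=J+o(1)$, we obtain
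\begin{equation}\label{eq:oracle}
\|g^0\|^2\le(1+o(1))\frac{V(z)}p,\qquad \|P_1\xi\|+|P_2\xi|+n^{-1/2}\Big|\sum_{j<k}y_{jk}\Big|=o(\sqrt{nd}).
\end{equation}

\paragraph{Step 2: The estimated score.}
Let $\vartheta_j=\epsilon_j\mathbb I\{j\in G\}/\sigma$. By (\ref{eq:pilot}) and (\ref{eq:negl}),
\begin{equation}\label{eq:theta}
\|\vartheta\|_\infty\le\pi,\qquad\|\vartheta\|_4^4\le Cn/d^2,\qquad\|\vartheta\|\le C\sqrt{n/d},\qquad\|\epsilon\|\le Cs\sqrt n.
\end{equation}
Write $R_{jk}=\sigma(W_{jk}+u_{jk})$, where $u_{jk}=(z_j\bar z_k-\wt z_j\bar{\wt z}_k)/\sigma$. On $G\times G$ we have $|u_{jk}|\le|\vartheta_j|+|\vartheta_k|$, and the number of observed edges meeting $G^c$ is negligible. Thus
\begin{equation}\label{eq:u}
N^{-1}\sum_{j<k}A_{jk}(|u_{jk}|\wedge1)\le C/\sqrt d.
\end{equation}
It follows that the median of $|R_{jk}|/\sigma$ lies in $[r_1,r_1+r_2]$, so $(M,t)$ is admissible for $t=\wh\sigma/\sigma$.

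From now on let $\varphi(x)=\sigma\wh\psi(\sigma x)$ and $\wt J=\sigma^2\wh J$. Over $\psi\in\Psi(M,t)$, the function $\varphi$ minimizes the average of $|\psi|^2-2\dv\psi$ at the observed points $W_{jk}+u_{jk}$. By (\ref{eq:ops}) and (\ref{eq:u}), the average of $e_\omega$ at these points is within $CM/\sqrt d$ of $\E e_\omega(W)$ for every $\omega\in\Omega^*$. The function $|\psi|^2-2\dv\psi$ and the entries of $\psi\psi^\top$ are linear combinations of such $e_\omega$, with coefficients of total modulus at most $CM^2$. Their averages are therefore within $CM^3/\sqrt d=o(1)$ of their means under $f$. Since $\nabla f$ is integrable, integration by parts gives
$$\E\nabla\psi(W)=\E\psi(W)\psi_0(W)^\top,\qquad \E(|\psi|^2-2\dv\psi)(W)=\|\psi-\psi_0\|_{L^2(f)}^2-\Tr J,$$
where $\nabla\psi$ is the Jacobian.

The span of $\{e_\omega:\omega\in\R^2\}$ is dense in $L^2(f)$, by uniqueness of the Fourier transform. Take a fixed element of this span and round its frequencies to $\Omega_M/t$. For large $n$ the result lies in $\Psi(M,t)$, and the change is $o(1)$ in $L^2(f)$ by dominated convergence. We conclude that $\|\varphi-\psi_0\|_{L^2(f)}=o(1)$. With $m=m_\varphi$ and $K=\int f\,\nabla\varphi$, this gives
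\begin{equation}\label{eq:cons}
m=o(1),\qquad K=J+o(1),\qquad\Sigma_\varphi=J+o(1),\qquad\wt J=J+o(1).
\end{equation}
In particular (\ref{eq:oracle}) holds. Below, $y,\Xi,\xi,g^0$ refer to this $\varphi$.

\paragraph{Step 3: Error decomposition.}
For an array $x$, define the seminorm
\begin{align*}
\|x\|_*&=\sup\big\{\ip x{\X(g,\nu)}:g\in\R^n,\ \|g\|\le1,\ |\nu|\le n^{-1/2}\big\}\\
&=\big\|\im\big(\bar{\wt z}\circ(x+x^\HH)\wt z\big)\big\|+n^{-1/2}\Big|\sum_{j<k}x_{jk}\Big|.
\end{align*}
Write $x\approx x'$ if $\|x-x'\|_*=o(\sqrt{nd})$. Let $\rho(x)$ be the Euclidean norm of the vector with entries $\rho_j=\sum_k(|x_{jk}|+|x_{kj}|)$. Then $\|x\|_*\le2\rho(x)$ and $\|x\|_*\le3\sqrt n\op x$. We need two bounds on $\rho$.
\begin{enumerate}
\item[(a)] If $x$ vanishes on $G\times G$ and $|x_{jk}|\le CM(A_{jk}+p)$, then $\rho(x)\le\sqrt n$.
\item[(b)] If $x$ vanishes outside $G\times G$ and $|x_{jk}|\le(A_{jk}+p)(v_j+v_k)$ for a nonnegative vector $v$, then $\rho(x)\le6d\|v\|$.
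\end{enumerate}
For (a), we have $\rho_j\le CM(d_j+d)$ and $\sum_j\rho_j\le2\sum_{j\notin G}\rho_j$. Hence $\sum_j\rho_j^2\le CM^2d^2(|G^c|+\sum_{j\notin T}d_j^2)$, which is at most $n$ by (\ref{eq:negl}). For (b), the symmetric matrix $(A_{jk}+p)_{j,k\in G}$ has row sums, and hence operator norm, at most $3d$.

We claim that
\begin{equation}\label{eq:expand}
\big(A_{jk}\varphi(W_{jk}+u_{jk})\big)_{j<k}\approx y+p\wt J\X(-\vartheta,\wt J^{-1}m).
\end{equation}
Outside $G\times G$, the difference of the two sides is covered by (a). On $G\times G$ it is the sum of the four arrays
\begin{align*}
x^{(1)}_{jk}&=(A_{jk}-p)m,\\
x^{(2)}_{jk}&=A_{jk}\big[\varphi(W_{jk}+u_{jk})-\varphi(W_{jk})-\nabla\varphi(W_{jk})u_{jk}\big],\\
x^{(3)}_{jk}&=p\big[Ku_{jk}+\wt J\wt\tau_{jk}(\vartheta_j-\vartheta_k)\big],\\
x^{(4)}_{jk}&=\big[A_{jk}\nabla\varphi(W_{jk})-pK\big]u_{jk}.
\end{align*}
By (\ref{eq:ops}) with $\omega=0$, $\|x^{(1)}\|_*\le C|m|\sqrt{nd}$. The second derivatives of $\varphi$ are at most $CM^3$, so (b) and (\ref{eq:theta}) give $\|x^{(2)}\|_*\le CM^3d\|\vartheta\|_4^2\le CM^3\sqrt n$. Since $z_j\bar z_k=\wt z_j\bar{\wt z}_ke^{-i(\epsilon_j-\epsilon_k)}$, on $G\times G$ we have
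$$|u_{jk}+\wt\tau_{jk}(\vartheta_j-\vartheta_k)|\le\sigma(\vartheta_j^2+\vartheta_k^2).$$
Therefore
$$\|x^{(3)}\|_*\le Cd\big(\op{K-\wt J}\|\vartheta\|+\sigma\|\vartheta\|_4^2\big)\le C\big(\op{K-\wt J}+s\big)\sqrt{nd}.$$

The array $x^{(4)}$ is a complex linear combination of the arrays $E_G^\omega\circ u$ and $E_G^\omega\circ\bar u$, with coefficients of total modulus at most $CM^2$. Note that $\sigma u_{jk}=(z_j-\wt z_j)\bar z_k+\wt z_j\overline{(z_k-\wt z_k)}$ and $\|x\|_*\le\|x\wt z\|+\|x^\HH\wt z\|+\|x\mathbf 1\|$. It thus suffices to bound $\|Ev'\|$ and $\|v'\circ Ev\|$, where $E$ is $E_G^\omega$ or its adjoint, $v\in\C_1^n$, and $|v'_j|\le|\vartheta_j|$. The first is at most $C\sqrt n$. For the second, $\|Ev\|_\infty\le3d$ and $\|Ev\|\le C\sqrt{nd}$, so
$$\|v'\circ Ev\|\le\|\vartheta\|_4\big(\|Ev\|_\infty\|Ev\|\big)^{1/2}\le Cd^{1/4}\sqrt n.$$
Hence $\|x^{(4)}\|_*\le CM^2d^{1/4}\sqrt n$. All four bounds are $o(\sqrt{nd})$ by (\ref{eq:M}) and (\ref{eq:cons}), which proves (\ref{eq:expand}).

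\paragraph{Step 4: The leading term.}
We next show that
\begin{equation}\label{eq:lead}
y\approx p\wt J\X(g^0,0).
\end{equation}
By (a), removing the restriction to $T$ from the definition of $y$ changes $\Xi$ by at most $\sqrt n$ in norm. Also $\|\Xi\|_\infty\le CMd$. Using Cauchy--Schwarz with (\ref{eq:pilot}) and (\ref{eq:l4}) on $G$, we get
\begin{equation}\label{eq:ui}
\|\epsilon\circ\Xi\|\le CMs\sqrt{nd}+\pi\sqrt n+CMd|G^c|^{1/2}=o(\sqrt{nd}).
\end{equation}
Since $\op y\le CM\sqrt d$ by (\ref{eq:ops}),
$$\big\|\im\big(\bar{\wt z}\circ(y+y^\HH)\wt z\big)-\xi\big\|\le2\op y\|\epsilon\|+\|\epsilon\circ\Xi\|=o(\sqrt{nd}).$$
Together with (\ref{eq:oracle}), this shows that, uniformly over $\|g\|\le1$ and $|\nu|\le n^{-1/2}$,
\begin{equation}\label{eq:left}
\ip y{\X(g,\nu)}=\ip\xi g+o(\sqrt{nd}).
\end{equation}

The inner product of the right side of (\ref{eq:lead}) with $\X(g,\nu)$ is
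\begin{equation}\label{eq:right}
p\sum_{j<k}(g_j^0-g_k^0)\Big(\ip{\wt J\wt\tau_{jk}}{\wt\tau_{jk}}(g_j-g_k)+\ip{\wt J\wt\tau_{jk}}\nu\Big).
\end{equation}
Let $\chi_j=|\epsilon_j|+\op{\wt J-J}$, so that $\|\chi\|=o(\sqrt n)$. Replacing $(\wt J,\wt\tau)$ by $(J,\tau)$ changes (\ref{eq:right}) by at most $C\rho(x)$, where $x_{jk}=p(\chi_j+\chi_k)(|g_j^0|+|g_k^0|)$. Expanding the product,
$$\rho(x)\le d\|\chi\circ g^0\|+3p\sqrt n\,\|\chi\|\|g^0\|=o(\sqrt{nd}).$$
Here we used $\|g^0\|\le C\sqrt{n/d}$, $d|g_j^0|\le C|\Xi_j|$ and (\ref{eq:ui}). After the replacement, (\ref{eq:right}) equals
$$\ip{\xi-P_1\xi}g+\sqrt n\ip{JP_2\xi}\nu=\ip\xi g+o(\sqrt{nd})$$
by (\ref{eq:oracle}). Comparison with (\ref{eq:left}) proves (\ref{eq:lead}).

\paragraph{Step 5: Solving the normal equations.}
By Lemma \ref{lem:coer} and (\ref{eq:cons}), the problem (\ref{eq:newton}) has a unique minimizer. Write it as $(\wh h,\wh\mu)=\sigma(p/\wh p)(\wh g,\wh\nu)$. Since $\X(\mathbf 1,0)=0$, the normal equations say that $p\wt J\X(\wh g,\wh\nu)$ and the left side of (\ref{eq:expand}) differ by an array of seminorm zero. Let $g$ be $\wh g-g^0+\vartheta$ minus its average, and let $\nu=\wh\nu-\wt J^{-1}m$. By (\ref{eq:expand}) and (\ref{eq:lead}), $p\wt J\X(g,\nu)\approx0$. Lemma \ref{lem:coer} then gives
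$$cd(\|g\|^2+n|\nu|^2)\le\ip{p\wt J\X(g,\nu)}{\X(g,\nu)}\le o(\sqrt{nd})\,(\|g\|^2+n|\nu|^2)^{1/2}.$$
Thus $\|g\|=o(p^{-1/2})$, and consequently $\|\wh g\|\le Cp^{-1/2}$. Up to a constant vector and an error of norm $o(\sigma/\sqrt p)$, the vector $\epsilon+\wh h$ therefore equals $\sigma g^0+(\epsilon-\sigma\vartheta)$. Since $\wh z_j=z_je^{i(\epsilon_j+\wh h_j)}$,
$$\ell(\wh z,z)^{1/2}\le\sigma\|g^0\|+\pi|G^c|^{1/2}+o(\sigma/\sqrt p)\le(1+o(1))\sqrt{V(z)\sigma^2/p},$$
where the last inequality uses (\ref{eq:oracle}) and (\ref{eq:negl}).\qed

\subsection{Proof of Lemma \ref{lem:vt}}

We run the van Trees argument on square roots of densities, in the spirit of \cite{gs}, so that no further regularity is needed. The joint density of $\theta$ and the data is
$$q=\PP(A)\prod_l\lambda(\theta_l)\prod_{l<m:\,A_{lm}=1}\sigma^{-2}f\Big(\frac{Y_{lm}-z_l\bar z_m}\sigma\Big).$$
Because $\sqrt f\in H^1$, the map $\theta\mapsto\sqrt q$ is continuously differentiable from $[-r,r]^n$ into $L^2$ of the sample space. It vanishes on the boundary of the cube. Evaluate $D_j,D_k$ at $z^\circ$, and let $v=\mathbf e_j/D_j-\mathbf e_k/D_k$ and $U=1/D_j+1/D_k$.

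Integrate $(\wh S-\sin(\theta_j-\theta_k))q$ over the sample space. The derivative of the result in the direction $v$ has integral zero over the cube. That is,
$$U\,\E\cos(\theta_j-\theta_k)=2\iint\big(\wh S-\sin(\theta_j-\theta_k)\big)\sqrt q\,\partial_v\sqrt q.$$
By Cauchy--Schwarz, the Bayes risk is at least $U^2\cos^2(2r)/\mathcal I$, where
$$\mathcal I=4\iint(\partial_v\sqrt q)^2=\frac p{\sigma^2}\sum_{l<m}\E w_{lm}(z)(v_l-v_m)^2+\frac{\pi^2}{r^2}\|v\|^2.$$
The cross terms vanish because scores have mean zero. On $\mathcal N(z^\circ)$ we have $w_{lm}(z)\le(1+Cr)w_{lm}(z^\circ)$. Moreover,
$$\sum_{l<m}w_{lm}(z^\circ)(v_l-v_m)^2\le U+\frac{2w_{jk}(z^\circ)}{D_jD_k}\le\Big(1+\frac Cn\Big)U,\qquad\|v\|^2\le\frac{CU}n.$$
As $\sigma^2/(npr^2)=r$, we obtain $\mathcal I\le(1+Cr+C/n)pU/\sigma^2$, and the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:ini}}

We compare the curvature of the objective in (\ref{eq:lud}) with its fluctuations in Steps 1--3, and analyze (\ref{eq:med}) in Step 4.

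\paragraph{Step 1: Curvature.}
For $Z\in\mathcal E$ let $\Delta=Z-zz^\HH$, so $|\Delta_{jk}|\le2$. The function $\Phi(t)=t^2/(\sigma+t)$ is increasing and convex on $[0,\infty)$, and $\Phi(4t)\le16\Phi(t)$. Define
$$Q(Z)=\sum_{B_0}\Phi(|\Delta_{jk}|),\qquad\mathcal L(Z)=\sum_{B_0}A_{jk}\big(|\sigma W_{jk}-\Delta_{jk}|-|\sigma W_{jk}|\big).$$
The function $\mathcal L$ is convex, is minimized at $\wh Z$, and vanishes at $zz^\HH$. Since $f$ is centered, Lemma \ref{lem:geo} gives $\E\mathcal L(Z)\ge c_0pQ(Z)$.

Write $\Gamma_{jk}=\bar z_jZ_{jk}z_k=v_j^\HH v_k$ with unit vectors $v_j$. Then $|\Gamma_{jk}-1|=|\Delta_{jk}|$, and for every $l$,
\begin{equation}\label{eq:gram}
\Gamma_{jk}-1=(\Gamma_{jl}-1)+(\Gamma_{lk}-1)+(v_j-v_l)^\HH(v_k-v_l),\qquad\|v_j-v_l\|^2\le2|\Delta_{jl}|.
\end{equation}
In particular $|\Delta_{jk}|\le4\max(|\Delta_{jl}|,|\Delta_{lk}|)$. Any two indices have at least $n/6$ common neighbors $l$ in the graph $B_0$. Averaging over these yields
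\begin{equation}\label{eq:poin}
\sum_{j,k}\Phi(|\Delta_{jk}|)\le CQ(Z).
\end{equation}

\paragraph{Step 2: A linear process.}
Let $\zeta_{jk}$ be independent and uniform on $\{\pm1,\pm i\}$, and independent of the data. We show that there is a constant $C_1$ such that, w.h.p.,
\begin{equation}\label{eq:lin}
4\sum_{B_0}A_{jk}\ip{\zeta_{jk}}{\Delta_{jk}}\le\frac{c_0}2pQ(Z)+C_1n\sigma\qquad\text{for all }Z\in\mathcal E.
\end{equation}
Let $X_{jk}=A_{jk}\bar\zeta_{jk}z_j\bar z_k\mathbb I\{(j,k)\in B_0\}$, so that the sum in (\ref{eq:lin}) is $\re\sum X_{jk}(\Gamma_{jk}-1)$. By (\ref{eq:poin}), for some $l$ the numbers $t_j=|\Delta_{jl}|$ satisfy $\sum_j\Phi(t_j)\le CQ(Z)/n$. By (\ref{eq:gram}),
\begin{equation}\label{eq:tq}
\Big|\sum X_{jk}(\Gamma_{jk}-1)\Big|\le2\sum_{j\notin T}d_j+\sum_jt_jq_j,
\end{equation}
where $q_j=|(X_T\mathbf 1)_j|+|(X_T^\top\mathbf 1)_j|+2\op{X_T}$.

Lemma \ref{lem:op} shows that w.h.p.\ $\op{X_T}\le C\sqrt d$, and then $\sum_jq_j^2\le Cnd$ and $\max_jq_j\le Cd$. Fix $\eta>0$. If $q_j>\eta d$, then either $j$ is adjacent to $T^c$, or the $j$th row sum or column sum of $X$ exceeds $\eta d/3$ in modulus. By Lemma \ref{lem:op} and Bernstein's inequality, the number of such $j$ is negligible w.h.p. Every other $j$ satisfies
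$$t_jq_j\le2\eta d\,\Phi(t_j)+\frac{\sigma q_j^2}{4\eta d}.$$
For $t_j\ge\sigma$ this follows from $t_j\le2\Phi(t_j)$. For $t_j<\sigma$ it follows from $t_j^2/\sigma\le2\Phi(t_j)$ and the arithmetic-geometric mean inequality. Using (\ref{eq:negl}) for the negligible terms, we bound (\ref{eq:tq}) by $C\eta pQ(Z)+Cn\sigma/\eta+n\sigma$. A small constant $\eta$ gives (\ref{eq:lin}).

\paragraph{Step 3: The error of the convex program.}
Let $Q_0=5C_1n\sigma/(c_0p)$. With suprema over $\{Z\in\mathcal E:Q(Z)\le Q_0\}$, define
$$S=\sup\Big[\E\mathcal L(Z)-\mathcal L(Z)-\frac{c_0}2pQ(Z)\Big],\qquad S'=\sup\Big[4\sum_{B_0}A_{jk}\ip{\zeta_{jk}}{\Delta_{jk}}-\frac{c_0}2pQ(Z)\Big].$$
We claim that
\begin{equation}\label{eq:contr}
\E(S-C_1n\sigma)_+\le\E(S'-C_1n\sigma)_+.
\end{equation}
Taking the positive part amounts to adding one index, with $\Delta=0$ and zero deterministic offset, to each supremum. Symmetrization replaces $\E\mathcal L-\mathcal L$ by twice the Rademacher sum of the terms of $\mathcal L$ and keeps the offset. Condition on $(A,W)$. Each term $h$ of $\mathcal L$ is a $1$-Lipschitz function of $x=A_{jk}\Delta_{jk}$, and we use the contraction argument of Maurer \cite{maurer}. Since $|x|\le2\E|\ip\zeta x|$, for a Rademacher sign $\varepsilon$ and any bounded $g$,
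\begin{align*}
\E\sup_Z[\varepsilon h(Z)+g(Z)]&=\tfrac12\sup_{Z,Z'}\big[h(Z)-h(Z')+g(Z)+g(Z')\big]\\
&\le\tfrac12\E\sup_{Z,Z'}\big[2|\ip\zeta{x(Z)-x(Z')}|+g(Z)+g(Z')\big]\\
&=\E\sup_Z\big[2\ip\zeta{x(Z)}+g(Z)\big].
\end{align*}
The last equality uses the symmetry in $Z,Z'$ and the symmetry of $\zeta$. Applying this to one term at a time proves (\ref{eq:contr}).

If $Q(Z)\le Q_0$ and $(j,k)\in B_0$, then $|\Delta_{jk}|\le2\wedge(\sigma+2Q_0)\le C(1\wedge n^2\sigma)$. So $S'\le CN(1\wedge n^2\sigma)$ always, and $\E N^2\le n^2d^2$. Combining Markov's inequality, (\ref{eq:contr}), Cauchy--Schwarz and (\ref{eq:lin}),
$$\PP(S>2C_1n\sigma)\le Cd(\sigma^{-1}\wedge n^2)e^{-cL}\le e^{-cL/2},$$
where the last step uses (\ref{eq:cond}). On the complementary event, every $Z$ with $Q(Z)=Q_0$ has $\mathcal L(Z)\ge c_0pQ_0/2-2C_1n\sigma>0$. By convexity, $\mathcal L\le0$ on the segment from $zz^\HH$ to $\wh Z$. Hence $Q(\wh Z)<Q_0$.

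Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm. By (\ref{eq:poin}) and Jensen's inequality, $\Phi(n^{-2}\|\wh Z-zz^\HH\|_1)\le C\sigma/d$, and so $\|\wh Z-zz^\HH\|_1\le Cn^2s$. The entries of $\wh Z$ have modulus at most one. Averaging over columns therefore shows that some column $x$ of $\wh Z$ satisfies $\|xx^\HH-zz^\HH\|_1\le Cn^2s$. By the triangle inequality, so does the selected column, with a larger $C$. Since $|\sgn x-x'|\le2|x-x'|$ for $x\in\C$ and $x'\in\C_1$, we also have $\|z^{(0)}z^{(0)\HH}-zz^\HH\|_1\le Cn^2s$. Taking the best column of this last matrix gives $\beta\in\C_1$ with
\begin{equation}\label{eq:l1}
\sum_k|z_k^{(0)}-\beta z_k|\le Cns.
\end{equation}

\paragraph{Step 4: The spatial medians.}
Condition on the data in $B_0$, assuming (\ref{eq:l1}). The sets of pairs $\{\{j,k\}:k\in B_j\}$ are disjoint from $B_0$ and from one another, so the $\check z_j$ are independent. Fix $j$, and put $x_k=(Y_{jk}z_k^{(0)}-\beta z_j)/\sigma$ for $k\in B_j$. Then $x_k$ is $W_{jk}z_k^{(0)}$ plus a fixed shift of modulus $|z_k^{(0)}-\beta z_k|/\sigma$. The variable $W_{jk}z_k^{(0)}$ is a rotation or reflection of $W$, so it is centered and Lemma \ref{lem:geo} applies to it with the same constants.

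Let $U=\sum_{k\in B_j}A_{jk}\sgn x_k$ and $\gamma=\sum_{k\in B_j}A_{jk}\gamma_{x_k}$. By Lemma \ref{lem:geo} and (\ref{eq:l1}),
$$|\E U|\le C\sqrt d,\qquad\E\gamma(u)\ge(c_0d/6-C\sqrt d)|u|^2.$$
Apply Bernstein's inequality to $U$ and to the three coefficients of $\gamma$. There is $c_1>0$ such that for each $0<t\le\sqrt d$, with probability at least $1-Ce^{-ct^2}$, we have $|U|<c_1t\sqrt d$ and $\gamma(u)\ge2c_1d|u|^2$ for all $u$. On this event, (\ref{eq:geo}) gives
$$\sum_{k\in B_j}A_{jk}(|x_k-u|-|x_k|)\ge-|U||u|+c_1d|u|^2>0\qquad\text{whenever }|u|=t/\sqrt d.$$
By convexity, $|\check z_j-\beta z_j|\le ts$.

We can thus apply Lemma \ref{lem:four} to the variables $(\check z_j-\beta z_j)/s$, and take $G$ to be the complement of the set obtained there. Since $|\epsilon_j|\le\frac\pi2|\wt z_j-\beta z_j|\le\pi|\check z_j-\beta z_j|$ and $s\sqrt L\le\sigma$, all three bounds in (\ref{eq:pilot}) follow.\qed

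\begin{thebibliography}{99}
\bibitem{bickel} P. J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 1982.
\bibitem{bsab} N. Boumal, A. Singer, P.-A. Absil and V. D. Blondel. Cram\'er--Rao bounds for synchronization of rotations. \emph{Inf. Inference}, 2014.
\bibitem{cox} D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.}, 1985.
\bibitem{gz} C. Gao and A. Y. Zhang. Exact minimax estimation for phase synchronization. arXiv:2010.04345.
\bibitem{gzsdp} C. Gao and A. Y. Zhang. SDP achieves exact minimax optimality in phase synchronization. arXiv:2101.02347.
\bibitem{gzorth} C. Gao and A. Y. Zhang. Optimal orthogonal group synchronization and rotation group synchronization. \emph{Inf. Inference}, 2023.
\bibitem{gs} E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of H\'ajek and Le Cam. \emph{Statist. Sci.}, 2024.
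\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 2005.
\bibitem{llv} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017. arXiv:1506.00669.
\bibitem{lm} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 2019.
\bibitem{lkz} T. Lesieur, F. Krzakala and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton Conference}, 2015.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 2016.
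\bibitem{mry} A. Montanari, F. Ruan and J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.
\bibitem{ms} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 1965.
\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 2018.
\bibitem{singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.}, 2011.
\bibitem{stone} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, 1975.
\bibitem{tao} T. Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.
\bibitem{ws} L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. \emph{Inf. Inference}, 2013.
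\bibitem{ywf} K. Y. Yang, T. L. H. Wee and Z. Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.
\bibitem{zhang} A. Y. Zhang. Exact minimax optimality of spectral methods in phase synchronization and orthogonal group synchronization. arXiv:2209.04962.
\end{thebibliography}

\end{document}
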